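# A single convergence proof for three algorithms for strongly duplomonotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragón Artacho and Fleming proved the linear convergence of three derivative-free algorithms for strongly duplomonotone equations, under a Lipschitz-type condition on a level set and, for the third algorithm, a condition on the step size bounds. We obtain all three results, under the same hypotheses, from one short argument. The argument also shows that the iterates converge, and that their limit is a zero when the function is continuous. We recover the original rates except in certain parameter ranges, for which we give counterexamples to the original formulas and prove corrected ones.

**Keywords:** Duplomonotone mapping, linear convergence, backtracking, derivative-free algorithm.

## 1 Introduction

A classical way to solve $f(x)=0$ without derivatives is to move along the direction $-f(x)$. For strongly monotone Lipschitz mappings this goes back to Zarantonello [5]; see [4] for line search methods of this kind for more general systems.

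Motivated by biochemical reaction networks, Aragón Artacho and Fleming [2] introduced the broader class of *duplomonotone* mappings. Their main result [2, Theorems 3.1, 3.2 and 3.4] states that, under strong duplomonotonicity and a Lipschitz-type condition, the residuals converge linearly for three step size rules: a constant step, backtracking, and double backtracking with suitable step size bounds. Duplomonotonicity was later used in the study of Levenberg–Marquardt methods [1], but we know of no other proof of these three theorems.

In this note we observe that the three rules are instances of one. Each runs through a fixed list of parameter pairs until a decrease test is passed, and each list contains an entry that passes the test at every iterate. The search never gets beyond that entry, so the rate is determined by finitely many pairs. This single argument replaces the three separate analyses of [2], including the count of the nested loops, and it needs no preliminary characterization of duplomonotonicity. It also gives convergence of the whole sequence of iterates, whereas the theorems of [2] concern accumulation points.

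The two ingredients are not new, and both appear in [2]. One is the expansion of a squared norm, as in Zarantonello's method. The other is the standard fact, associated with Armijo's rule [3], that backtracking cannot skip an acceptable step. Our contribution is the common formulation, together with a correction that it brings to light: the rates stated in [2] for the two backtracking rules are false for some parameters. We prove linear convergence for all the parameters allowed in [2], and Remark 3.5 lists the cases in which the rate changes.

Section 2 contains the hypotheses and the decrease test. In Section 3 we prove the convergence theorem, apply it to the three algorithms, and give the counterexamples. No result from the literature is used in the proofs.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\lceil s\rceil$ for the least integer not smaller than $s$. References to [2] are to the version dated September 1, 2014.

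## 2 Duplomonotonicity and sufficient decrease

We begin with the notion introduced in [2].

**Definition 2.1.** Let $\sigma,\bar\tau>0$. A function $f:\mathbb R^m\to\mathbb R^m$ is *strongly duplomonotone* for $\sigma$ with constant $\bar\tau$ if

$$\langle f(x)-f(x-\tau f(x)),f(x)\rangle\ge\sigma\tau\|f(x)\|^2\quad\text{for all }x\in\mathbb R^m,\ 0\le\tau\le\bar\tau. \tag{1}$$

For an initial point $x_0$, let $L(x_0):=\{x\in\mathbb R^m:\|f(x)\|\le\|f(x_0)\|\}$. The Lipschitz-type condition of [2] asks for a constant $\ell>0$ such that

$$\|f(x)-f(x-\tau f(x))\|\le\ell\tau\|f(x)\|\quad\text{for all }x\in L(x_0),\ 0\le\tau\le\bar\tau. \tag{2}$$

We assume throughout that $f(x_0)\ne0$, since otherwise the equation is already solved.

**Definition 2.2.** A pair $(a,t)$ of positive numbers *passes at* $x$ if

$$\|f(x-tf(x))\|^2\le(1-at)\|f(x)\|^2. \tag{3}$$

The pair is called *safe* if

$$t\le\bar\tau\quad\text{and}\quad a+\ell^2t\le2\sigma. \tag{4}$$

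**Example 2.3.** The function $f(x):=x$ on $\mathbb R$ satisfies (1) and (2) with $\sigma=\ell=\bar\tau=1$. A step of size $t$ multiplies $|f|^2$ by $(1-t)^2$. Hence $(a,t)$ passes at $x\neq0$ if and only if $a+t\le2$.

## 3 Derivative-free algorithms for strongly duplomonotone equations

The algorithms of [2] stop when $\|f(x_k)\|$ reaches a given tolerance. We omit this rule, since it only truncates the sequence. All three are instances of the following scheme.

> **Algorithm 0: Scanning a list**
>
> Fix $x_0$ and a finite or infinite list $(a_1,t_1),(a_2,t_2),\dots$ of pairs of positive numbers.
>
> For $k=0,1,\dots$, try consecutive entries until one of them, $(a,t)$, passes at $x_k$. Accept it and set $x_{k+1}:=x_k-tf(x_k)$.
>
> The first search begins at the first entry. Each later search begins at or before the entry last accepted.

**Theorem 3.1.** *Assume (1) and (2), and suppose that the entry $(a_N,t_N)$ is safe. Set $c:=\min_{i\le N}a_it_i$. Then every search in Algorithm 0 ends at one of the first $N$ entries, and*

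$$\|f(x_{k+1})\|\le\rho\,\|f(x_k)\|\quad\text{for all }k\ge 0,\qquad\text{where }\rho:=\sqrt{1-c}\in[0,1). \tag{5}$$

*Moreover, there is a point $x^*$ with $\|x_k-x^*\|=O(\rho^k)$. If $f$ is continuous, then $f(x^*)=0$.*

*Proof.* By (3), an accepted step does not increase $\|f\|$, so every iterate $x_k$ lies in $L(x_0)$. Put $u:=f(x_k)$ and $v:=f(x_k-t_Nu)$. By (1), (2) and (4),

$$\|v\|^2=\|u\|^2-2\langle u-v,u\rangle+\|u-v\|^2\le(1-2\sigma t_N+\ell^2t_N^2)\|u\|^2\le(1-a_Nt_N)\|u\|^2.$$

Thus the $N$th entry passes at every iterate. By induction, every search begins and ends among the first $N$ entries, and (3) gives $\|f(x_{k+1})\|^2\le(1-c)\|f(x_k)\|^2$. Clearly $c>0$, and the case $k=0$ shows that $c\le1$. This proves (5).

Finally, $\|x_{k+1}-x_k\|\le\rho^k\|f(x_0)\|\max_{i\le N}t_i$. Summing this geometric bound gives a limit $x^*$ with $\|x_k-x^*\|=O(\rho^k)$. If $f$ is continuous, then $f(x^*)=\lim_k f(x_k)=0$. $\square$

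It remains to name a list and a safe entry for each algorithm. We number the algorithms as in [2].

> **Algorithm 1: Backtracking**
>
> Fix $0<\alpha<2\sigma$ and $0<\beta<1$. At iteration $k$, take the first $t$ among $\beta/\alpha,\ \beta^2/\alpha,\dots$ for which $(\alpha,t)$ passes at $x_k$, and set $x_{k+1}:=x_k-tf(x_k)$.

> **Algorithm 2: Constant step**
>
> Let $\lambda:=\min\{\sigma/\ell^2,\bar\tau\}$. At iteration $k$, set $x_{k+1}:=x_k-\lambda f(x_k)$.

**Corollary 3.2** (cf. [2, Theorem 3.1]). *Under (1) and (2), the convergence conclusions of Theorem 3.1 hold for Algorithm 2 with $\rho=\sqrt{1-2\sigma\lambda+\ell^2\lambda^2}$.*

*Proof.* Take the list whose only entry is the safe pair $(2\sigma-\ell^2\lambda,\lambda)$, noting that $2\sigma-\ell^2\lambda\ge\sigma>0$. By Theorem 3.1 this entry is always accepted, so Algorithms 0 and 2 coincide. $\square$

**Corollary 3.3** (cf. [2, Theorem 3.2]). *Under (1) and (2), Algorithm 1 is well defined, and the convergence conclusions of Theorem 3.1 hold with $\rho=\sqrt{1-\beta^p}$, where*

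$$p:=\max\{1,P\},\qquad P:=\left\lceil\log_\beta\left(\alpha\min\left\{\bar\tau,\frac{2\sigma-\alpha}{\ell^2}\right\}\right)\right\rceil. \tag{6}$$

*Proof.* The list is $(\alpha,\beta^i/\alpha)$ for $i\ge1$. Its $p$th entry is safe because $p\ge P$, and $c=\beta^p$. $\square$

The third algorithm does not require $\sigma$ to be known.

> **Algorithm 3: Double backtracking**
>
> Fix $0<\lambda_{\min}<\lambda_{\max}$, $0<\alpha<1/\lambda_{\max}$ and $0<\beta<1$, and set $a:=\alpha$. For $k=0,1,\dots$:
>
> 1. Set $t:=\lambda_{\max}$.
> 2. While $(a,t)$ does not pass at $x_k$, replace it by $(a,\beta t)$ if $\beta t\ge\lambda_{\min}$, and by $(\beta a,\lambda_{\max})$ otherwise.
> 3. Set $x_{k+1}:=x_k-tf(x_k)$, and keep the current value of $a$.

For this algorithm it is assumed in [2] that some integer $q$ satisfies

$$\lambda_{\min}\le\beta^q\lambda_{\max}<\min\{2\sigma/\ell^2,\bar\tau\}. \tag{7}$$

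Let $n\ge0$ be the largest integer with $\beta^n\lambda_{\max}\ge\lambda_{\min}$. If $q$ satisfies (7), then $q\le n$ and $n$ satisfies (7) too. Hence requiring $q\ge0$ below excludes no choice of the parameters of the algorithm.

**Corollary 3.4** (cf. [2, Theorem 3.4]). *Assume (1) and (2), and let $q\ge0$ be an integer satisfying (7). Set*

$$p:=\max\{0,P\},\qquad P:=\left\lceil\log_\beta\frac{2\sigma-\ell^2\beta^q\lambda_{\max}}{\alpha}\right\rceil. \tag{8}$$

*Let $r:=q$ if $p=0$, and $r:=\max\{q,n-1\}$ otherwise. Then Algorithm 3 is well defined, and the convergence conclusions of Theorem 3.1 hold with*

$$\rho=\sqrt{1-\alpha\beta^{p+r}\lambda_{\max}}.$$

*In particular, $\rho=\sqrt{1-\alpha\beta^{p+q}\lambda_{\max}}$ when $q$ is the largest integer satisfying (7).*

*Proof.* The list consists of the rows $j=0,1,\dots$, one after another, where row $j$ is formed by the pairs $(\alpha\beta^j,\beta^i\lambda_{\max})$ for $i=0,\dots,n$. Each search after the first begins at the start of the row in which the previous one ended. By (7) and (8), the entry with $(j,i)=(p,q)$ is safe. Up to that entry, the largest value of $j+i$ is $p+q$ in row $p$, and $p-1+n$ in the earlier rows, if there are any. Hence $c=\alpha\beta^{p+r}\lambda_{\max}$. $\square$

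This completes the convergence proofs. We finish by comparing the rates with the original ones.

**Remark 3.5.** (i) The rate in Corollary 3.2 is the one in [2].

(ii) For Algorithm 1, the rate stated in [2] is $\sqrt{1-\beta^P}$ with $P$ as in (6). It agrees with ours unless $P\le0$, that is, unless $\alpha\bar\tau\ge1$ and $\sigma^2-(\sigma-\alpha)^2\ge\ell^2$. Conditions (1) and (2) at $x_0$ give $\sigma\le\ell$, by the Cauchy–Schwarz inequality. So the only exception is $\alpha=\sigma=\ell\ge1/\bar\tau$.

(iii) For Algorithm 3, the rate stated in [2] is $\sqrt{1-\alpha\beta^{P+q}\lambda_{\max}}$ with $P$ as in (8). Corollary 3.4 gives this rate except in three cases: $P<0$; $q<0$; and $P\ge1$ with $q\le n-2$. In the last case, the proof in [2] overlooks that a step shorter than $\beta^q\lambda_{\max}$ may be accepted before row $P$ is reached.

In each of these exceptional cases the original formula can fail.

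**Example 3.6.** Take $f(x)=x$ and $\sigma=\ell=\bar\tau=1$ as in Example 2.3, with $x_0=1$ and $\beta=1/2$.

Algorithm 1 with $\alpha=1$ has $P=0$, so the rate stated in [2] is $0$. However, the algorithm always accepts $t=1/2$, and $f(x_k)=2^{-k}$.

For Algorithm 3, each line of the following table satisfies (7) and $\alpha<1/\lambda_{\max}$. By Example 2.3, every iteration accepts the first step $t$ with $\alpha+t\le2$, and $a$ is never reduced.

| $\alpha$ | $\lambda_{\max}$ | $\lambda_{\min}$ | $n$ | $q$ | $P$ | accepted $t$ | squared rate in [2] | actual $f(x_{k+1})^2/f(x_k)^2$ |
|---|---|---|---|---|---|---|---|---|
| $1/4$ | $7/4$ | $7/8$ | $1$ | $1$ | $-2$ | $7/4$ | $1/8$ | $9/16$ |
| $3/2$ | $1/4$ | $1/8$ | $1$ | $-1$ | $0$ | $1/4$ | $1/4$ | $9/16$ |
| $31/16$ | $1/2$ | $1/16$ | $3$ | $1$ | $1$ | $1/16$ | $194/256$ | $225/256$ |

In each line the actual ratio exceeds the stated bound at every iteration, so the bound fails even asymptotically. In the last line, Corollary 3.4 gives $r=2$ and $\rho^2=225/256$, which is exact.
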